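\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}

\newcommand{\erfc}{\mathrm{erfc}}
\newcommand{\Prob}{\mathrm{Prob}}

\begin{document}

\title{A Short Proof of the Covering Sphere Bound for Genie-Aided Lattice Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A lattice decoder which may try every real scaling factor, with a genie to recognize the correct output, is studied on the Gaussian channel. Xue and Kurkoski gave a lower bound on its word error rate (WER) in dimension $n \geq 2$, for a transmitted lattice point whose norm exceeds the covering radius. We give a short self-contained proof. Dividing the received vector by its coordinate along the transmitted point removes the scaling factor and turns the decodable region into a polytope in $\mathbb{R}^{n-1}$. One use of the Cauchy--Schwarz inequality places this polytope inside a ball, which gives the bound. For $n \geq 3$ the polytope cannot be the ball, so the bound is strict. For $n=2$ the strict inequality of the original statement can fail, for example for $\mathbb{Z}^2$, and the same argument gives the exact condition for equality.
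\end{abstract}

\section{Introduction}

Lattices are the real-valued counterpart of linear codes, and are natural signal sets for the additive white Gaussian noise (AWGN) channel. Codes formed from lattices reach the capacity of this channel with nearest-codeword decoding \cite{urbanke}. Erez and Zamir showed that decoding to the nearest point of the whole lattice is enough, when the channel output is first multiplied by a suitable scaling factor \cite{erez}. In finite dimension, a word which is lost with one factor may be recovered with another. Xue and Kurkoski \cite{xue1} therefore introduced a decoder which tries all $\alpha \in \mathbb{R}$ and is told by a genie when it has succeeded.

Their main theorem \cite[Theorem~1]{xue1} bounds the word error rate (WER) of this decoder from below. Its proof forms the cone over the covering sphere, translates and rotates it, finds the radius of each cross section, and evaluates the cross sections using the integral formulas of Tarokh, Vardy and Zeger \cite{tarokh}. The extended paper \cite{xue2} sketches the same argument, and we know of no other. Both papers infer strict inequality from the fact that the Voronoi region is a proper subset of the covering sphere. This step has a gap, because two different sets can generate the same cone.

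The main result of this paper is a simpler proof, under the same assumptions: $n \geq 2$, and the transmitted point is farther from the origin than the covering radius. We work with the \emph{slope} of the received vector, which scaling does not change. The decodable slopes form a polytope, and the theorem reduces to comparing this polytope with a ball. The inclusion takes one line and replaces the geometry of the cone. A telescoping derivative replaces the appeal to \cite{tarokh}. Strictness for $n \geq 3$ follows because a ball of dimension two or more is not a polytope. A one-dimensional ball is a polytope, and for $n=2$ the strict inequality is indeed false for some lattice points. We prove it in every case where it is true, and prove equality in the others.

The use of the covering sphere and the conditioning on the noise along the transmitted point are taken from \cite{xue1}. The other tools are classical. The slope is the perspective map of convex analysis \cite[Sec.~2.3.3]{boyd}. Expressing a cone probability by the ratio of the axial and transverse components goes back to Shannon \cite{shannon}. The sums in the bound are the usual series for the chi-square tail \cite[Sec.~26.4]{abramowitz}, and are verified here directly.

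Vectors are written in bold. A vector in $\mathbb{R}^n$ is split as $\mathbf{p}=(p_1,\bar{\mathbf{p}})$ with $\bar{\mathbf{p}} \in \mathbb{R}^{n-1}$. For real $a>-1$, $a!$ means $\Gamma(a+1)$. An empty sum is zero.

\section{Preliminaries}

This section fixes the lattice notation and the decoder, and records the density of the noise energy.

\subsection{Lattices and Voronoi regions}

Let $\Lambda \subset \mathbb{R}^n$ be a lattice of rank $n \geq 2$. The Voronoi region of $\mathbf{x} \in \Lambda$ is:
\begin{equation*}
    \mathcal{V}(\mathbf{x})=\{\mathbf{p} : \|\mathbf{p}-\mathbf{x}\| \leq \|\mathbf{p}-\mathbf{x}'\| \text{ for all } \mathbf{x}' \in \Lambda\}.
\end{equation*}
It is a polytope, that is, the convex hull of finitely many points \cite[Ch.~2]{conway}. The \emph{covering radius} $r_c$ is the largest value of $\|\mathbf{p}-\mathbf{x}\|$ on $\mathcal{V}(\mathbf{x})$. The \emph{covering sphere} has center $\mathbf{x}$ and radius $r_c$.

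\subsection{Channel and decoding scheme}

When $\mathbf{x}$ is sent, the receiver observes $\mathbf{y}=\mathbf{x}+\mathbf{z}$, where $\mathbf{z} \sim \mathcal{N}(\mathbf{0},\sigma^2\mathbf{I}_n)$ and $\sigma>0$. Following \cite{xue1}, $\mathbf{y}$ is \emph{decodable} if $\alpha\mathbf{y} \in \mathcal{V}(\mathbf{x})$ for some $\alpha \in \mathbb{R}$. The WER $P_{e,Dec}$ is the probability that $\mathbf{y}$ is not decodable.

Put $L=\|\mathbf{x}\|$, so that the per-dimension power is $P_{\mathbf{x}}=L^2/n$. The noise has the same distribution in every orthonormal basis, so we use one in which $\mathbf{x}=(L,\mathbf{0})$. Then $\mathbf{y}=(L+z_1,\bar{\mathbf{z}})$, with $z_1$ and $\bar{\mathbf{z}}$ independent.

\subsection{Density of the noise energy}

For $t>0$ and $a>-1$, let $u_a(t)=e^{-t}t^a/a!$, which integrates to one. The variable
\begin{equation*}
    T=\|\bar{\mathbf{z}}\|^2/(2\sigma^2)
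\end{equation*}
has density $u_{(n-3)/2}$. Indeed, the density of $\bar{\mathbf{z}}$ is proportional to $e^{-T}$, and the volume of $\{T \leq t\} \subset \mathbb{R}^{n-1}$ is proportional to $t^{(n-1)/2}$. So the density of $T$ is proportional to $e^{-t}t^{(n-3)/2}$.

\section{Lower bound on error rate}

In this section, the search over $\alpha$ is replaced by a single test on the slope of $\mathbf{y}$. The bound and its equality cases are then derived from this test, and the limit of the bound for large power is given.

\subsection{Decoding by slope}

Assume $L>r_c$. The \emph{slope} of a vector $\mathbf{p}$ with $p_1 \neq 0$ is:
\begin{equation*}
    \mathbf{s}(\mathbf{p})=\bar{\mathbf{p}}/p_1 \in \mathbb{R}^{n-1}.
\end{equation*}
Two such vectors are proportional exactly when their slopes agree. Every $\mathbf{p} \in \mathcal{V}(\mathbf{x})$ has $p_1 \geq L-r_c>0$, and so has a slope. Let $\mathcal{K}=\mathbf{s}(\mathcal{V}(\mathbf{x}))$. Outside the event $y_1=0$, which has probability zero and is ignored from now on:
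\begin{equation} \label{eq_test}
    \mathbf{y} \text{ is decodable} \iff \mathbf{s}(\mathbf{y}) \in \mathcal{K}.
\end{equation}
The set $\mathcal{K}$ is a polytope. To see this, note that $\mathbf{w} \in \mathcal{K}$ exactly when $(1,\mathbf{w})$ is a nonnegative combination of the vertices $\mathbf{v}$ of $\mathcal{V}(\mathbf{x})$, or equally of their positive multiples $(1,\mathbf{s}(\mathbf{v}))$. In the latter case the weights sum to one, so $\mathcal{K}$ is the convex hull of the points $\mathbf{s}(\mathbf{v})$.

\subsection{Lower bound using covering sphere}

The following is \cite[Theorem~1]{xue1}, with the correction needed for $n=2$.

\begin{theorem} \label{thm_main}
Let $\Lambda$ be a lattice of dimension $n \geq 2$ with covering radius $r_c$, and let $\mathbf{x} \in \Lambda$ satisfy $nP_{\mathbf{x}}>r_c^2$. For every noise variance $\sigma^2>0$:
\begin{equation} \label{eq_bound}
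    P_{e,Dec} \geq 1-\int_{-\infty}^{\infty}\frac{e^{-z^2/(2\sigma^2)}}{\sqrt{2\pi\sigma^2}}\,(1-h(z))\,dz,
\end{equation}
where
\begin{equation*}
    h(z)=
    \begin{cases}
    \displaystyle e^{-t}\sum_{k=0}^{(n-3)/2}\frac{t^k}{k!}, & n \text{ odd},\\[3ex]
    \displaystyle \erfc(\sqrt{t})+e^{-t}\sum_{k=1}^{(n-2)/2}\frac{t^{k-1/2}}{(k-1/2)!}, & n \text{ even},
    \end{cases}
\end{equation*}
and
\begin{equation*}
    t=\frac{f^2(z)}{2\sigma^2}, \qquad
    f(z)=\frac{r_c\,\bigl|z+\sqrt{nP_{\mathbf{x}}}\bigr|}{\sqrt{nP_{\mathbf{x}}-r_c^2}}.
\end{equation*}
For $n \geq 3$ the inequality is strict. For $n=2$ it is strict unless $\mathcal{V}(\mathbf{x})$ meets both tangent lines from the origin to the covering sphere, in which case equality holds.
\end{theorem}

\begin{proof}
Let $\mathcal{B} \subset \mathbb{R}^{n-1}$ be the closed ball with center $\mathbf{0}$ and radius $\tau=r_c/\sqrt{L^2-r_c^2}$. For $\mathbf{p} \in \mathcal{V}(\mathbf{x})$ and $m=\|\mathbf{s}(\mathbf{p})\|$, the Cauchy--Schwarz inequality gives:
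\begin{equation} \label{eq_cs}
    Lm=(L-p_1)\,m+\|\bar{\mathbf{p}}\| \leq r_c\sqrt{m^2+1},
\end{equation}
since $(L-p_1)^2+\|\bar{\mathbf{p}}\|^2 \leq r_c^2$. Squaring gives $m \leq \tau$. Thus $\mathcal{K} \subseteq \mathcal{B}$, and by \eqref{eq_test}:
\begin{equation} \label{eq_split}
    P_{e,Dec}=\Prob(\mathbf{s}(\mathbf{y}) \notin \mathcal{B})+\Prob(\mathbf{s}(\mathbf{y}) \in \mathcal{B}\setminus\mathcal{K}).
\end{equation}

\emph{The first term is the right side of \eqref{eq_bound}.} Given $z_1=z$, its event is $\|\bar{\mathbf{z}}\|>\tau|L+z|=f(z)$, that is, $T>t$. So it is enough to show $h=\Prob(T>t)$. As a function of $t$, $h$ is $u_0$ or $\erfc(\sqrt{t})$, followed by terms $u_a$ with $a$ increasing in unit steps up to $(n-3)/2$. We have $u_0'=-u_0$, $(\erfc\sqrt{t})'=-u_{-1/2}$, and $u_a'=u_{a-1}-u_a$ for $a>0$. Hence for either parity the derivative telescopes:
\begin{equation*}
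    -\,dh/dt=u_{(n-3)/2}(t).
\end{equation*}
This is the density of $T$, and $h \to 0$ as $t \to \infty$, so $h=\Prob(T>t)$. This proves \eqref{eq_bound}.

\emph{The second term is zero only if $\mathcal{K}=\mathcal{B}$.} Otherwise, as $\mathcal{K}$ is closed, $\mathcal{B}\setminus\mathcal{K}$ contains a nonempty open set. This set has positive probability, because $\mathbf{s}(\mathbf{y})$ is a nondegenerate Gaussian vector given $z_1$. For $n \geq 3$, the ball $\mathcal{B}$ has infinitely many extreme points, so it is not the polytope $\mathcal{K}$. For $n=2$, the interval $\mathcal{K}$ equals $[-\tau,\tau]$ exactly when $\mathcal{V}(\mathbf{x})$ meets both lines $p_2=\pm\tau p_1$. These are the two tangent lines, as their distance from $\mathbf{x}$ is $L\tau/\sqrt{1+\tau^2}=r_c$.
\end{proof}

Taking $\mathcal{V}(\mathbf{x})$ closed resolves ties in favor of $\mathbf{x}$. Any other rule can only increase the WER, so the bound and its strictness hold for all rules. The equality cases are also unchanged: for $n=2$ the slopes of interior points of $\mathcal{V}(\mathbf{x})$ form an interval dense in $\mathcal{K}$, so ties affect only the two endpoints of $\mathcal{K}$.

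\subsection{Asymptotic analysis}

Fix $n$, $r_c$ and $\sigma$, and let $P_{\mathbf{x}} \to \infty$. Then $f(z) \to r_c$ for each $z$, and $0 \leq h \leq 1$ because $h$ is a probability. By dominated convergence, the right side of \eqref{eq_bound} tends to the expression for $h$ at $t=r_c^2/(2\sigma^2)$. This justifies the exchange of limit and integral made in \cite[Sec.~III-D]{xue1}.

\section{Exact Evaluation}

In this section we show that the exception in Theorem~\ref{thm_main} occurs, so that it cannot be removed by any proof.

Take $\Lambda=\mathbb{Z}^2$ and $\mathbf{x}=(1,0)$. Then $r_c^2=1/2<1=nP_{\mathbf{x}}$, so the assumptions of \cite[Theorem~1]{xue1} hold. The Voronoi region is $[\frac12,\frac32]\times[-\frac12,\frac12]$, and a nonzero $\mathbf{y}$ has a multiple in this square exactly when $|y_2| \leq |y_1|$. Therefore:
\begin{align*}
    P_{e,Dec}&=\Prob(|z_2|>|1+z_1|)\\
    &=\int_{-\infty}^{\infty}\frac{e^{-z^2/(2\sigma^2)}}{\sqrt{2\pi\sigma^2}}\,\erfc\!\left(\frac{|1+z|}{\sqrt{2}\,\sigma}\right)dz.
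\end{align*}
Here $f(z)=|1+z|$, so this is exactly the right side of \eqref{eq_bound}, for every $\sigma$.

More generally, for an integer $k \geq 1$ take $\Lambda=\mathbb{Z}\times\sqrt{2k-1}\,\mathbb{Z}$ and $\mathbf{x}=(k,0)$. Then $r_c^2=k/2<k^2$ and $\tau=1/\sqrt{2k-1}$. The vertices $\frac12(2k-1,\pm\sqrt{2k-1})$ of $\mathcal{V}(\mathbf{x})$ have slopes $\pm\tau$, so equality holds again.

For comparison, take $\Lambda=\mathbb{Z}^3$ and $\mathbf{x}=(1,0,0)$. Now $\mathcal{K}$ is the square $[-1,1]^2$ and $\mathcal{B}$ is the disk of radius $\sqrt{3}$. By \eqref{eq_split}, the WER exceeds the bound by the probability that the slope lies in the disk but outside the square.

\section{Conclusion}

The covering sphere bound of Xue and Kurkoski, for $n \geq 2$ and $\|\mathbf{x}\|>r_c$, was proved by passing from the received vector to its slope. The decodable slopes form a polytope, which lies in a ball by the single inequality \eqref{eq_cs}. The bound is the probability of leaving the ball, and its distance from the true WER is the probability of falling between the ball and the polytope. This distance is positive for $n \geq 3$. For $n=2$ it is zero exactly when the Voronoi region meets both tangent lines from the origin to the covering sphere.

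\end{document}
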